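# Sharp Convergence Exponents for Worst Case Filter Design via Convex Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— Sun and Packard showed that worst case $\mathcal H_\infty$ filtering, for a robustly stable plant with real time-invariant parameters, can be solved to any accuracy with FIR filters and finite grids. We determine the speed of convergence. With $K$ taps, the excess cost is $O(K^{-2})$ if every measurement model has full row rank on the unit circle, $O(K^{-1})$ if the models have full row rank jointly, and $O((\log K)^{-2})$ with no rank assumption. Scalar plants attain the first and third rates, and show that the exponent of the second cannot be raised. The grid error is bounded for every plant, and under either rank condition $2K$ frequencies suffice if the taps are windowed. Rational filters of degree $O(1/\epsilon)$ always reach accuracy $\epsilon$. All constants depend on the plant.**

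## I. Introduction

Most robust filter designs, including those based on integral quadratic constraints [10], [11], minimize an upper bound on the worst case error. Sun and Packard [13] minimize the error itself, which is convex in the filter. Their main result, Theorem 7, says that a long enough FIR filter, designed on fine enough grids, is $\epsilon$-suboptimal. It assumes that some measurement model has full row rank on the whole unit circle. It gives no rate, because the required length depends on the poles of an unknown near-optimal filter.

Convergent schemes for related problems appear in [4] and [9]. Rates are known for the single-model Nehari problem [3] and for a different class of convex programs [1]. With several models the optimum can be singular on the unit circle, as Megretski's example shows [7]. We know of no earlier rate for the problem of [13].

This paper gives rates that need no smoothness of the optimal filter, or even its existence. Table I summarizes them. The assumption of [13] implies the condition in the middle row.

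TABLE I. Excess cost of the best filter with $K$ taps

| Measurement models on the unit circle | Every such plant | Some scalar plant |
|---|---|---|
| each has full row rank | $\le CK^{-2}$ | $\ge cK^{-2}$ |
| jointly of full row rank | $\le CK^{-1}$ | $\ge cK^{-1-\beta}$, for any prescribed $\beta>0$ |
| no condition | $\le C(\log K)^{-2}$ | $\ge c(\log K)^{-2}$ |

Averaging with a positive kernel is a classical way to keep a polynomial approximant inside a fixed convex set; see, e.g., [6]. Here the set moves with frequency, which causes a first order loss. The $K^{-2}$ bound comes from absorbing this loss in the variance of the error. The logarithmic bound uses an almost convex combination of two filters, whose weight has geometrically clustered poles in the spirit of Newman [8].

Section II states the problem. Section III proves the upper bounds and ends with the main result, Theorem 9. Section IV gives a design procedure with two-sided bounds, Section V proves the lower bounds, and Section VI concludes.

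As in [13], $z$ is the delay variable, so $\mathcal{RH}_\infty$ consists of the real-rational matrices with no poles in $|z|\le1$. The unit circle is $\mathbb T$, and $j=\sqrt{-1}$. The largest singular value is $\bar\sigma$. We put $\underline\sigma(V)=\min_{|x|=1}|xV|$, the minimum over row vectors, which is positive exactly when $V$ has full row rank. The letters $c,C$ denote positive constants that depend only on the plant and may change from line to line.

## II. Problem formulation

Let $\Delta=\operatorname{diag}[\delta_1I,\dots,\delta_sI]$, and identify the uncertainty set $\mathbf{B_\Delta}$ with the cube $[-1,1]^s$ in the maximum norm. The maps from the disturbance to the estimated signal and to the measurement are

$$R=M_{11}+M_{12}\Delta(I-M_{32}\Delta)^{-1}M_{31},\qquad V=M_{21}+M_{22}\Delta(I-M_{32}\Delta)^{-1}M_{31},$$

with $M_{ik}\in\mathcal{RH}_\infty$. We always assume robust stability: $I-M_{32}(z)\Delta$ is invertible for $|z|\le1$ and $\Delta\in\mathbf{B_\Delta}$. Then

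$$R=P_R/d,\qquad V=P_V/d,\tag{1}$$

where $P_R,P_V,d$ are real polynomials in $(\delta,z)$, and the scalar $d$ has no zero with $\Delta\in\mathbf{B_\Delta}$, $|z|\le1$. Only (1) is used below, and a *plant* means any such pair $(R,V)$. The examples in Propositions 12–14 are polynomial, so they also have the linear fractional form.

Let $\mathcal Q_K$ be the real matrix polynomials of degree less than $K$, where $K\ge2$. Define

$$J(F)=\max_{\Delta\in\mathbf{B_\Delta}}\|R(\Delta)-FV(\Delta)\|_\infty,\qquad \Lambda=\inf_{F\in\mathcal{RH}_\infty}J(F),\qquad \Lambda_K=\min_{F\in\mathcal Q_K}J(F).$$

With $\bar r=J(0)$ we have $\Lambda\le\Lambda_K\le\bar r$.

Let $\mathcal F_\Delta$ be a finite $\delta_\Delta$-net of $\mathbf{B_\Delta}$, and let $\mathcal F_\Theta$ be a finite $\delta_\theta$-net of $[0,2\pi]$. The finite dimensional relaxation is

$$\alpha=\min_{F\in\mathcal Q_K}J_{\mathcal F}(F),\qquad J_{\mathcal F}(F)=\max_{\Delta\in\mathcal F_\Delta}\max_{\theta\in\mathcal F_\Theta}\bar\sigma\big((R-FV)(\Delta,e^{j\theta})\big).\tag{2}$$

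This is a semidefinite program [13]. No norm constraint on $F$ will be needed. The minima defining $\Lambda_K$ and $\alpha$ exist, being distances from a point to a finite dimensional subspace. We write $F^*_{\mathcal F}$ for any minimizer in (2).

Put $h_\Delta=\delta_\Delta^2$ if $\mathcal F_\Delta$ is a *product grid*, meaning a product of subsets of $[-1,1]$ that each contain $\pm1$. For other nets put $h_\Delta=\delta_\Delta$.

## III. Rates for the finite dimensional relaxation

Two conditions distinguish the rates.

**(A1)** For each $z\in\mathbb T$, the only row vector $x$ with $xV(\Delta,z)=0$ for all $\Delta\in\mathbf{B_\Delta}$ is $x=0$.

**(A2)** Condition (A1) holds, and at each point of $\mathbf{B_\Delta}\times\mathbb T$ either $V$ has full row rank, or $V=0$ and $\bar\sigma(R)<\Lambda$.

Full row rank of every model on $\mathbb T$ implies (A2). The second alternative in (A2) lets us cover the numerical example of [13] as well (Remark 15). Set

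$$r(K)=\begin{cases}K^{-2}&\text{if (A2) holds,}\\ K^{-1}&\text{if only (A1) holds,}\\ (\log K)^{-2}&\text{otherwise.}\end{cases}$$

The first lemma adapts Lemma 1 of [13].

**Lemma 1.** Under (A1) there is $\underline v>0$ with the following property. If $z\in\mathbb T$ and a matrix $X$ satisfies $\bar\sigma(R(\Delta,z)-XV(\Delta,z))\le\gamma$ for all $\Delta$, then $\bar\sigma(X)\le(\gamma+\bar r)/\underline v$.

*Proof:* By compactness, $\underline v=\min_{z\in\mathbb T,\,|x|=1}\max_\Delta|xV(\Delta,z)|$ is positive. For a unit vector $u$ we have $\underline v\,|u^*X|\le\max_\Delta|u^*XV|\le\gamma+\bar r$. ■

### A. Error from the grids

The next estimate holds for every plant. It follows the norming set argument of Ehlich and Zeller [2]. The gain from including boundary points is familiar in semi-infinite programming [12].

**Theorem 2.** (a) If $h_\Delta\le c$, then for every $z\in\mathbb T$ and every complex matrix $X$,

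$$\max_{\Delta\in\mathbf{B_\Delta}}\bar\sigma(R-XV)\le(1+Ch_\Delta)\max_{\Delta\in\mathcal F_\Delta}\bar\sigma(R-XV).$$

(b) If $h_\Delta+K^2\delta_\theta^2\le c$, then $J(F)\le\big(1+C(h_\Delta+K^2\delta_\theta^2)\big)J_{\mathcal F}(F)$ for all $F\in\mathcal Q_K$.

*Proof:* (a) Let $m$ be the left side. Choose unit vectors $u,v$ so that $f(\delta)=\operatorname{Re}u^*(R-XV)v$ attains the value $m$. By (1), $f=\operatorname{Re}(P/d)$, where $P$ is a polynomial in $\delta$ of degree at most $C$, and $|P|\le Cm$ on the cube. Markov's inequality bounds the first and second partial derivatives of $f$ by $Cm$.

Moving from a maximizer to the nearest net point therefore loses at most $Cm\delta_\Delta$. On a product grid, move one coordinate at a time to the better of its two neighboring grid values. By the error formula for linear interpolation, each move loses at most $Cm\delta_\Delta^2$. In both cases the grid maximum is at least $(1-Ch_\Delta)m$.

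(b) Fix $\Delta\in\mathcal F_\Delta$ and let $m=\|R-FV\|_\infty$. Choose $u,v$ so that $f(\theta)=\operatorname{Re}u^*(R-FV)v$ attains $m$. The numerator now has degree at most $K+C$ in $z$, so Bernstein's inequality gives $|f''|\le CK^2m$. Since $f'=0$ at a maximizer, the nearest grid frequency loses at most $CK^2\delta_\theta^2m$. Combine this with (a). ■

### B. Error from the filter length

Let $L$ bound $\bar\sigma$ of the first two $\theta$-derivatives of $R(\Delta,e^{j\theta})$ and $V(\Delta,e^{j\theta})$, uniformly in $\Delta$ and $\theta$.

**Lemma 3.** Fix $\Delta,\theta$, and write $R(t),V(t)$ for the values at $(\Delta,e^{j(\theta+t)})$. Let $\mathbb E$ denote integration against a probability measure on $[-\pi,\pi]$ with $\mathbb E\sin t=0$ and $\mathbb Et^2\le\tau^2$. Suppose that, on its support, a continuous matrix function $X$ satisfies

$$\bar\sigma(X(t))\le\rho,\qquad \bar\sigma(R(t)-X(t)V(t))\le\gamma.$$

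Put $\bar X=\mathbb EX$, $\sigma=\underline\sigma(V(0))$ and $A=(1+\rho)L$. Then

$$\bar\sigma(R(0)-\bar XV(0))\le\gamma+A\tau^2+\min\Big\{\rho L\tau,\ \Big(\frac{\gamma L^2}{2\sigma^2}+\frac{AL}{\sigma}\Big)\tau^2\Big\},\tag{3}$$

where the second entry is omitted if $\sigma=0$.

*Proof:* Fix a unit vector $u$ and define the rows

$$e(t)=u^*(R(t)-X(t)V(t)),\qquad f(t)=u^*(R(t)-\bar XV(t)),\qquad \xi(t)=u^*(X(t)-\bar X).$$

We must bound $|f(0)|$. Let $\nu^2=\mathbb E|\xi|^2\le\rho^2$ and $\omega^2=\mathbb E|e-\mathbb Ee|^2$.

On $[-\pi,\pi]$ we have $|t-\sin t|\le t^2/2$. Taylor's theorem gives $|f(t)-f(0)-f'(0)\sin t|\le At^2$, so $|\mathbb Ef-f(0)|\le A\tau^2$. Also $f=e+\xi V$ and $\mathbb E\xi=0$, so $\mathbb Ef=\mathbb Ee+\mathbb E[\xi(t)(V(t)-V(0))]$. Hence

$$|f(0)|\le|\mathbb Ee|+L\tau\nu+A\tau^2.\tag{4}$$

This proves the first bound.

For the second, write $e(t)=f(0)-\xi(t)V(0)+g(t)$, where

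$$g(t)=u^*(R(t)-R(0))-u^*X(t)(V(t)-V(0)),\qquad |g(t)|\le A|t|.$$

Subtracting means gives $\xi V(0)=(g-\mathbb Eg)-(e-\mathbb Ee)$, and thus $\sigma\nu\le\omega+A\tau$. Moreover $|\mathbb Ee|^2+\omega^2=\mathbb E|e|^2\le\gamma^2$. By Cauchy–Schwarz,

$$|\mathbb Ee|+\frac{L\tau}{\sigma}\,\omega\le\gamma\sqrt{1+L^2\tau^2/\sigma^2}\le\gamma+\frac{\gamma L^2\tau^2}{2\sigma^2}.$$

Substitution in (4) completes the proof. ■

We apply this with the classical Fejér–Korovkin kernel

$$k_K(t)=\frac2{K+1}\Big|\sum_{i=1}^K\sin\Big(\frac{\pi i}{K+1}\Big)e^{jit}\Big|^2=\sum_{|k|<K}w_{|k|}e^{jkt},$$

for which $w_0=1$ and $w_1=\cos\frac\pi{K+1}$. For $F=\sum_kF_kz^k$, define the windowed filter

$$S_KF=\sum_{k<K}w_kF_kz^k\in\mathcal Q_K.$$

Let $\Theta_K=\{\pi n/K:0\le n<2K\}$.

**Lemma 4.** Let $F\in\mathcal{RH}_\infty$ and $\Theta=[0,2\pi]$, or let $F\in\mathcal Q_K$ and $\Theta=\Theta_K$. Suppose $\bar\sigma(F)\le\rho$ and $\bar\sigma(R-FV)\le\gamma$ for all $\theta\in\Theta$ and $\Delta\in\mathbf{B_\Delta}$. Then

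$$J(S_KF)\le\gamma+\frac{5\rho L}{K}+\frac{25(1+\rho)L}{K^2}.\tag{5}$$

Under (A2), also $J(S_KF)\le\gamma+C_\rho(1+\gamma)K^{-2}$, where $C_\rho$ depends only on $\rho$ and the plant.

*Proof:* In the first case, use the measure $k_K(t)\,dt/2\pi$. It satisfies

$$\mathbb EF(e^{j(\theta+t)})=S_KF(e^{j\theta}),\qquad \mathbb E1=1,\qquad\mathbb E\sin t=0,\qquad\mathbb E\cos t=w_1.$$

In the second case, put mass $k_K(t)/2K$ at each $t\in\Theta_K-\theta$, taken modulo $2\pi$. The same four identities hold, because this quadrature is exact for trigonometric polynomials of degree less than $2K$.

Since $t^2\le\frac{\pi^2}2(1-\cos t)$, we get $\mathbb Et^2\le\pi^4/(4K^2)$. Lemma 3 applies with $\tau=5/K$ and gives (5). Also $\|S_KF\|_\infty\le\rho$.

Under (A2), the relatively open subset $U=\{\bar\sigma(R)+\rho\bar\sigma(V)<\Lambda\}$ of $\mathbf{B_\Delta}\times\mathbb T$ contains every point where $V$ loses row rank. On its compact complement, $\underline\sigma(V)\ge\sigma_0>0$. Since $J(S_KF)\ge\Lambda$, the maximum defining $J(S_KF)$ is attained outside $U$. Apply the second bound in (3) at that point. ■

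**Theorem 5.** Under (A1), $\Lambda_K-\Lambda\le CK^{-1}$. Under (A2), $\Lambda_K-\Lambda\le CK^{-2}$.

*Proof:* Take $F\in\mathcal{RH}_\infty$ with $J(F)\le\Lambda+\epsilon$, where $\epsilon\le1$. Lemma 1 gives $\|F\|_\infty\le(2\bar r+1)/\underline v$. Apply Lemma 4 and let $\epsilon\to0$. ■

### C. Common zeros on the unit circle

Without (A1), near-optimal filters need not be uniformly bounded. We first divide out the zeros shared by all models. The case $V\equiv0$ is trivial, so assume $V\not\equiv0$. The next two lemmas are proved in the appendix.

**Lemma 6.** There are real polynomial matrices $W,W^+$, a monic real polynomial $q$ with all zeros on $\mathbb T$, and a plant $(R,\tilde V)$ satisfying (A1), such that $V=W\tilde V$ and $W^+W=qI$.

Write $\tilde J,\tilde\Lambda,\tilde\Lambda_K$ for the costs of this *reduced plant*. Let $Z$ be the zero set of $q$, and put

$$\Lambda_0=\max_{\zeta\in Z}\ \min_X\ \max_{\Delta}\ \bar\sigma\big(R(\Delta,\zeta)-XV(\Delta,\zeta)\big),$$

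with $\Lambda_0=0$ if $Z$ is empty. Clearly $\Lambda_0\le\Lambda$. Since $J(F)=\tilde J(FW)$, also $\tilde\Lambda\le\Lambda$.

**Lemma 7.** Let $p=\deg q\ge1$ and $\varrho(z)=\operatorname{dist}(z,Z)$. For all large $n$ there is a scalar $\varphi_n\in\mathcal{RH}_\infty$ of degree at most $2p^2n$ such that $\varphi_n/q\in\mathcal{RH}_\infty$ and, on $\mathbb T$,

$$|\varphi_n|+|1-\varphi_n|\le1+\frac C{n^2},\qquad \varrho\,|1-\varphi_n|\le\frac C{n^2},\qquad|\varphi_n/q|\le C2^{pn}.$$

The first statement below has a familiar counterpart in nominal model matching [14].

**Theorem 8.** With no rank assumption:

1) $\Lambda=\max(\tilde\Lambda,\Lambda_0)$.
2) $\Lambda_K-\Lambda\le C(\log K)^{-2}$.
3) For $0<\epsilon\le1$, some $F\in\mathcal{RH}_\infty$ of McMillan degree at most $C/\epsilon$ has $J(F)\le\Lambda+\epsilon$. Degree $C\epsilon^{-1/2}$ suffices if $\tilde\Lambda_m\le\Lambda+O(m^{-2})$, in particular if the reduced plant satisfies (A2).

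*Proof:* Let $G_m\in\mathcal Q_m$ be optimal for the reduced plant. By Theorem 5 and Lemma 1, $\tilde\Lambda_m\le\tilde\Lambda+C/m$ and $\|G_m\|_\infty\le C$. If $q=1$, the polynomial $G_mW^+$ has degree at most $m+C$ and cost $\tilde\Lambda_m$, and all three claims follow.

Otherwise choose minimizers $X_\zeta$ in the definition of $\Lambda_0$, with $X_{\bar\zeta}=\overline{X_\zeta}$. At a real $\zeta$, convexity allows a real minimizer. Let $F^0$ be a real polynomial interpolating these values. By Lipschitz continuity, $\bar\sigma(R-F^0V)\le\Lambda_0+C\varrho$ on $\mathbf{B_\Delta}\times\mathbb T$. Define

$$F_{m,n}=(1-\varphi_n)F^0+(\varphi_n/q)\,G_mW^+\in\mathcal{RH}_\infty.\tag{6}$$

This filter has McMillan degree at most $C(m+n)$ and norm at most $C2^{pn}$. Since $W^+V=q\tilde V$,

$$R-F_{m,n}V=(1-\varphi_n)(R-F^0V)+\varphi_n(R-G_m\tilde V).$$

Lemma 7 now gives

$$J(F_{m,n})\le\max(\Lambda_0,\tilde\Lambda_m)+Cn^{-2}.$$

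Letting $m,n\to\infty$ proves 1). Taking $m=n^2$, or $m=n$ under the extra hypothesis, proves 3).

For 2), apply (5) to $F_{n^2,n}$ to obtain

$$\Lambda_K\le\Lambda+Cn^{-2}+C2^{pn}/K.$$

Choose $n=\lfloor(\log_2K)/(2p)\rfloor$. This proves the claim for large $K$, and the remaining $K$ are absorbed in $C$. ■

Combining the three subsections gives the main result.

**Theorem 9.** For every plant (1) there are $c,C>0$ such that, if $K\ge2$ and $h_\Delta+K^2\delta_\theta^2\le c$, every solution of (2) satisfies

$$0\le\Lambda_K-\Lambda\le J(F^*_{\mathcal F})-\Lambda\le C\big(r(K)+h_\Delta+K^2\delta_\theta^2\big).$$

*Proof:* We have $J_{\mathcal F}(F^*_{\mathcal F})=\alpha\le\Lambda_K\le\bar r$. Theorem 2(b) gives $J(F^*_{\mathcal F})\le\Lambda_K+C(h_\Delta+K^2\delta_\theta^2)$. Theorems 5 and 8 give $\Lambda_K\le\Lambda+Cr(K)$. ■

Since $J(F^*_{\mathcal F})\ge\Lambda_K$, the lower bounds of Section V apply to (2) for every choice of grids.

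## IV. Design algorithm and two-sided bounds

### A. A windowed design

Under (A2), Theorem 9 uses of order $K^2$ frequencies to reach accuracy $K^{-2}$. Windowing reduces this number to $2K$.

**Algorithm 10.**

1) Choose $K$ and $\mathcal F_\Delta$, and set $\mathcal F_\Theta=\Theta_K$.
2) Solve (2), obtaining $\alpha$ and $F^*_{\mathcal F}$.
3) Return $S_KF^*_{\mathcal F}$.

**Theorem 11.** If (A1) holds and $h_\Delta\le c$, then

$$\alpha-Cr(K)\le\Lambda\le J(S_KF^*_{\mathcal F})\le\alpha+C\big(r(K)+h_\Delta\big).$$

*Proof:* The first inequality follows from $\alpha\le\Lambda_K$ and Theorem 5. By Theorem 2(a), at the frequencies of $\Theta_K$ the error of $F^*_{\mathcal F}$ is at most $\gamma=(1+Ch_\Delta)\alpha$ for every $\Delta\in\mathbf{B_\Delta}$. Since $\alpha\le\bar r$, Lemma 1 bounds $\bar\sigma(F^*_{\mathcal F})$ at these frequencies by a constant. The second case of Lemma 4 gives the last inequality. ■

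With a product grid, accuracy $\epsilon$ under (A2) thus takes one semidefinite program with $O(\epsilon^{-1/2})$ variables and $O(\epsilon^{-(s+1)/2})$ matrix inequalities of fixed size. Under (A1) the counts are $O(\epsilon^{-1})$ and $O(\epsilon^{-1-s/2})$. If (A1) fails, one can run the algorithm on the reduced plant and use its output in place of $G_m$ in (6).

### B. A convergent lower bound

Under (A1), the proof of Theorem 5 gives the explicit certificate

$$\Lambda\ge\alpha-\frac{5\rho L}K-\frac{25(1+\rho)L}{K^2},\qquad\rho=\frac{2\bar r+1}{\underline v}.$$

For Algorithm 10, the right side tends to $\Lambda$ as $K\to\infty$ and $h_\Delta\to0$.

The lower bound $\eta$ of [13, Section IV-D] minimizes $J_{\mathcal F}$ over all of $\mathcal{RH}_\infty$, and it need not converge to $\Lambda$. For the plant of Proposition 12, a real polynomial can interpolate $1/(2z)$ on any finite frequency grid. Hence $\eta\le1$ for all grids, while $\Lambda=\sqrt2$.

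## V. Examples

The first two examples use the conformal map onto a lens, as in [7, Lemma 1]. For $0<a<1$, put

$$b=\cot\frac{a\pi}2,\qquad\Omega_b=\{w:|w|^2+2b|\operatorname{Re}w|\le1\},\qquad\Phi_a(z)=\tan(a\arctan z).$$

Equivalently,

$$\frac{1+j\Phi_a}{1-j\Phi_a}=\Big(\frac{1+jz}{1-jz}\Big)^a.$$

Thus $\Phi_a$ is a homeomorphism of the closed disk onto $\Omega_b$, analytic inside, and it fixes the corners $\pm j$. It is odd, has real coefficients, and has $\Phi_a'(0)=a$. The sign of $\operatorname{Re}\Phi_a(z)$ is that of $\operatorname{Re}z$.

An analytic function with real coefficients that is continuous on the closed disk is a uniform limit of real polynomials. Such functions can therefore be used to bound $\Lambda$ from above.

### A. The rate $K^{-2}$

The following plant is Megretski's example [7], written with an uncertain parameter. The value $\Lambda=\sqrt2$ is his. The bound on $\Lambda_K$ is new.

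**Proposition 12.** The plant $R=\delta+z/2$, $V=z^2$ has $\Lambda=\sqrt2$ and

$$\Lambda_K^2\ge2+\frac1{128(K+2)^2}.$$

*Proof:* With $H_0=z/2-z^2F$,

$$J(F)^2=1+\max_{|z|\le1}\big(|H_0|^2+2|\operatorname{Re}H_0|\big).$$

The choice $H_0=\Phi_{1/2}$ gives $\Lambda\le\sqrt2$.

Put $D=2K+4$ and $\epsilon=1/(32D^2)$, and suppose that some $F\in\mathcal Q_K$ has $J(F)^2\le2+\epsilon$. Then $H=H_0/(1+\epsilon)$ maps the closed disk into $\Omega_1$. In particular $H^2\ne1$ there, and

$$|1-H^2|^2-4|H|^2=(1-|H|^2)^2-4(\operatorname{Re}H)^2\ge0.$$

So $g=2H/(z(1-H^2))$ is analytic, with $|g|\le1$ and $g(0)=1/(1+\epsilon)$. As $1-g$ has nonnegative real part, the Herglotz formula gives $|1-g(z)|\le2\epsilon/(1-|z|)$.

The polynomial

$$Q=2zH-z^2(1-H^2)=z^2(1-H^2)(g-1)$$

has degree at most $D$, and $|Q|\le4\epsilon D$ on $|z|=1-1/D$. The maximum principle for $Q/z^D$ outside this circle gives

$$\max_{|z|\le1+1/D}|Q|\le\Big(\frac{D+1}{D-1}\Big)^D4\epsilon D\le32\epsilon D=\frac1D.$$

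On the circle $|z-j|=1/D$ we have $|1+z^2|>1/D$. By Rouché's theorem, $1+z^2+Q$ has exactly one zero inside this circle, counted with multiplicity. But $1+z^2+Q=(1+zH)^2$ is a square, a contradiction.

This proves the bound on $\Lambda_K$. Letting $K\to\infty$ gives $\Lambda\ge\sqrt2$. ■

### B. The exponent one

The next plant satisfies the assumptions of [13].

**Proposition 13.** For every $\beta>0$ there is a scalar plant with two parameters such that $V(\Delta_0,\cdot)$ is a nonzero constant for some $\Delta_0$, and $\Lambda_K-\Lambda\ge cK^{-1-\beta}$ for all $K\ge2$.

*Proof:* Choose $a$ with $(1+a)/(1-a)\le1+\beta$, and write $\Phi=\Phi_a$. There is $\kappa\in(0,1]$ such that

$$|\operatorname{Re}\Phi(z)|\ge\kappa\big(|\cos\theta|+|z-\Phi(z)|\big),\qquad z=e^{j\theta}.\tag{7}$$

Indeed, the left side vanishes only at $\pm j$. The arcs of the lens meet the imaginary axis transversally, so near $j$ we have $|\operatorname{Re}\Phi|\ge c|\Phi-j|\ge c'|z-j|^a$. This gives (7) near $j$, and by symmetry near $-j$.

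Put $\lambda=2\kappa/9$ and consider four errors, each of the form $R-FV$:

$$E_\pm=\frac{\pm b-F}{\sqrt{1+b^2}},\qquad E'_\pm=z^2-\frac\lambda2(1+z^2)\big(zF\pm\kappa(z-F)\big).$$

Assign them to the corners of $[-1,1]^2$ and interpolate bilinearly. By convexity, $J(F)$ is the largest of their four norms. At the corners carrying $E_\pm$, $V$ is a nonzero constant. On $\mathbb T$,

$$|E'_\pm|=|1-\lambda Y_\pm\cos\theta|,\qquad Y_\pm=F\pm\kappa(1-\bar zF).$$

*The optimal value.* Evaluation at $z=j$ gives $\Lambda\ge1$. For $F=\Phi$ we have $|E_\pm|\le1$ and $|Y_\pm|\le3$. By (7), $\cos\theta\operatorname{Re}Y_\pm\ge\kappa\cos^2\theta$. Hence $|E'_\pm|^2\le1-\lambda(2\kappa-9\lambda)\cos^2\theta=1$, and $\Lambda=1$.

*A good FIR filter comes close to the corner.* Let $F\in\mathcal Q_K$ have $J(F)\le1+\epsilon$, with $0<\epsilon\le1$. The bounds on $E_\pm$ show that $F/(1+C_1\epsilon)$ maps the closed disk into $\Omega_b$, where $C_1=3(1+b^2)$. By Bernstein's inequality, $F$ and $y_\pm(\theta)=\operatorname{Re}Y_\pm$ have Lipschitz constants at most $CK$.

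The bounds on $E'_\pm$ give $y_\pm(\theta)\cos\theta\ge-\epsilon/\lambda$. Using this on both sides of $\pi/2$, at distance $\sqrt{\epsilon/K}$, yields $|y_\pm(\pi/2)|\le C\sqrt{\epsilon K}$. Since $y_\pm(\pi/2)=\operatorname{Re}F(j)\pm\kappa(1-\operatorname{Im}F(j))$, we get $|F(j)-j|\le C\sqrt{\epsilon K}$. Therefore $G=1+jF/(1+C_1\epsilon)$ satisfies

$$|G(j)|\le C\sqrt{\epsilon K}.\tag{8}$$

*It cannot come too close.* A point $x+jy\in\Omega_b$ satisfies $b|x|\le1-y$, so the values of $G$ lie in the sector $|\arg w|\le a\pi/2$. Since $\operatorname{Re}G(0)=1$, $G$ has no zero in the open disk. Thus $G^{1/a}$ has nonnegative real part, and modulus at least one at the origin. The Schwarz–Pick lemma gives $|G(z)|^{1/a}\ge(1-|z|)/(1+|z|)$. Comparing $G(j)$ with $G((1-t)j)$, we obtain

$$|G(j)|\ge(t/2)^a-CKt,\qquad0<t<1.$$

Take $t$ to be a small constant times $K^{-1/(1-a)}$. Then $|G(j)|\ge cK^{-a/(1-a)}$, and (8) gives $\epsilon\ge cK^{-(1+a)/(1-a)}$. ■

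### C. The logarithmic rate

**Proposition 14.** The plant

$$R=(1-\delta^2)(1+\delta z),\qquad V=\delta(1-\delta^2)(1+z^2)$$

has $\Lambda=1$ and $\Lambda_K-\Lambda=\Theta((\log K)^{-2})$. The least McMillan degree of an $\epsilon$-suboptimal filter is $\Theta(\epsilon^{-1/2})$ as $\epsilon\to0$.

*Proof:* Take $W=q=1+z^2$ and $\tilde V=\delta(1-\delta^2)$. Every filter has cost at least one, because of $\delta=0$. The reduced filter $G=z$ has error $1-\delta^2$, so $\tilde\Lambda_m=1$ for $m\ge2$. Also $\Lambda_0=\max_\delta(1-\delta^2)\sqrt{1+\delta^2}=1$. Theorem 8 gives $\Lambda=1$ and both upper bounds.

For $F\in\mathcal{RH}_\infty$, put $H=z-(1+z^2)F=\sum_kh_kz^k$ and $x=\max_{\mathbb T}|\operatorname{Re}H|$. The error is $(1-\delta^2)(1+\delta H)$. Choosing $|\delta|=\min(x,1)/2$, with the appropriate sign, gives

$$J(F)\ge1+\min(x,1)^2/8.\tag{9}$$

The coefficients $h_k$ are real and $H(j)=j$, so

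$$\sum_{i\ge0}(-1)^ih_{2i+1}=1.\tag{10}$$

Suppose $F\in\mathcal Q_K$. Only terms with $i<K$ occur in (10). For $k\ge1$ we have $h_k=\frac1\pi\int_0^{2\pi}\operatorname{Re}H\cos k\theta\,d\theta$, and

$$\Big|\sum_{i<K}(-1)^i\cos(2i+1)\theta\Big|=\frac{|1-(-1)^K\cos2K\theta|}{2|\cos\theta|}\le\min\Big(K,\frac1{|\cos\theta|}\Big).$$

Hence (10) implies $1\le Cx\log K$, and (9) gives $J(F)\ge1+c(\log K)^{-2}$.

Now suppose $F$ has McMillan degree $n$. We use a Hankel trace estimate of the kind familiar from model reduction [5]. The operator $\Gamma=(h_{i+k+1})_{i,k\ge0}$ has rank at most $n+2$ by Kronecker's theorem. Its norm is at most $2x$, since $2\operatorname{Re}H$ is a symbol for it. The left side of (10) is a signed sum of its diagonal entries, so it is bounded by the trace norm. Thus $1\le2x(n+2)$, and (9) gives

$$J(F)\ge1+\frac1{32(n+2)^2}.\qquad■$$

For this plant, accuracy $\epsilon$ requires $\exp(\Theta(\epsilon^{-1/2}))$ taps from an FIR filter, but only $\Theta(\epsilon^{-1/2})$ states from a rational one.

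**Remark 15.** The numerical example of [13] satisfies (A2). There $V$ is scalar, with numerator $0.2+0.14z+(0.354+0.55\delta)z^2$. It has zeros on $\mathbb T$ only for $\delta=-0.28$ and $\delta=-207/275$, and direct evaluation gives $\bar\sigma(R)<0.8$ at those zeros. At $z=1$, the second components of the errors for $\delta=-1$ and $\delta=1$ are $2.5-1.2X$ and $(0.3-1.244X)/0.62$, where $X$ is the second entry of $F(1)$. They cannot both have modulus at most one, so $\Lambda\ge1$. The excess cost in that example is therefore $O(K^{-2})$.

## VI. Conclusion

The relaxation of Sun and Packard converges for every robustly stable plant of the form (1). Its guaranteed rate in the number of taps is $K^{-2}$, $K^{-1}$ or $(\log K)^{-2}$, according to the rank of the measurement models on the unit circle, and none of the three exponents can be improved.

Two questions are left open. We do not know whether a single plant satisfying (A1) can have excess cost of exact order $K^{-1}$. For rational filters and unrestricted plants, the worst case degree lies between the orders $\epsilon^{-1/2}$ and $\epsilon^{-1}$.

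## Appendix

*Proof of Lemma 6:* Expand $P_V=\sum_\mu\delta^\mu N_\mu(z)$ in monomials, and place the coefficients side by side in a polynomial matrix $N(z)$. Write its Smith form over $\mathbb R[z]$ as

$$N=U\begin{bmatrix}\operatorname{diag}(e_1,\dots,e_\ell)&0\\0&0\end{bmatrix}U',$$

with $U,U'$ unimodular and $e_i\mid e_{i+1}$. Factor $e_i=q_ie_i'$, where $q_i$ is real and monic with all zeros on $\mathbb T$, and $e_i'$ has no zero there. Put $q=q_\ell$ and

$$W=U\begin{bmatrix}\operatorname{diag}(q_i)\\0\end{bmatrix},\qquad W^+=\begin{bmatrix}\operatorname{diag}(q/q_i)&0\end{bmatrix}U^{-1},\qquad\tilde N=\begin{bmatrix}\operatorname{diag}(e_i')&0\end{bmatrix}U'.$$

Then $N=W\tilde N$ and $W^+W=qI$. Partition $\tilde N$ in the same way as $N$, and set $\tilde V=\sum_\mu\delta^\mu\tilde N_\mu/d$. Then $V=W\tilde V$.

If $z\in\mathbb T$ and $x\tilde V(\Delta,z)=0$ on the cube, independence of the monomials gives $x\tilde N(z)=0$. Since $\tilde N(z)$ has full row rank, $x=0$. ■

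*Proof of Lemma 7:* Define the real-rational functions

$$g(z)=\sum_{\zeta\in Z}\frac{\zeta+z}{\zeta-z},\qquad\psi=\frac1n\sum_{k=1}^n\frac1{1+2^{-k}g},\qquad\varphi_n=\frac{\psi^{2p}}{\psi^{2p}+(1-\psi)^{2p}}.$$

Since $\operatorname{Re}g\ge0$ in the disk, $\psi\in\mathcal{RH}_\infty$ and $|\psi-\frac12|\le\frac12$. Also $\psi$ vanishes on $Z$ and has degree at most $pn$. Hence $\varphi_n$ has degree at most $2p^2n$.

On $\mathbb T\setminus Z$, write $g=jy$ with $y$ real, and put $y_k=2^{-k}|y|$. Summing geometric series gives

$$|\operatorname{Im}\psi|\le\frac1n\sum_k\min(y_k,y_k^{-1})\le\frac4n,\qquad|1-\psi|\le\frac1n\sum_k\sqrt{y_k}\le\frac{3\sqrt{|y|}}n.$$

We have $|y|\le2p/\varrho$ everywhere on $\mathbb T\setminus Z$, and $|y|\ge1/\varrho$ near $Z$. Using also $|\psi|\le\min(1,2^n/|y|)$, we obtain on $\mathbb T$

$$\varrho\,|1-\psi|^2\le18p/n^2,\qquad|\psi|\le C2^n\varrho.\tag{11}$$

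By the maximum principle, $\psi$ maps the closed disk into the rectangle $0\le\operatorname{Re}w\le1$, $|\operatorname{Im}w|\le4/n$. On $[0,1]$ we have $w^{2p}+(1-w)^{2p}\ge2^{1-2p}$. So this polynomial has modulus at least $2^{-2p}$ on a fixed neighborhood of $[0,1]$, which contains the rectangle for large $n$.

Therefore $\varphi_n\in\mathcal{RH}_\infty$, and it vanishes to order at least $2p$ on $Z$, so $\varphi_n/q\in\mathcal{RH}_\infty$. Moreover $|\varphi_n|\le C|\psi|^p$ and $|1-\varphi_n|\le C|1-\psi|^2$. Together with (11) and $|q|\ge\varrho^p$, these give the second and third estimates of the lemma.

Finally, the function

$$w\longmapsto\frac{|w|^{2p}+|1-w|^{2p}}{|w^{2p}+(1-w)^{2p}|}$$

is smooth near $[0,1]$, even in $\operatorname{Im}w$, and equal to one for real $w$. It is thus at most $1+C(\operatorname{Im}w)^2$ on the rectangle. At $w=\psi$ it equals $|\varphi_n|+|1-\varphi_n|$, which proves the first estimate. ■
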